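# Multidimensional Online Robot Motion Without Clearance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown Kramer and Sabalka showed that a spherical robot guided by touch has no bound on competitiveness in dimensions $n\ge3$, and they restored one by assuming a clearance around the optimal path. We ask whether a sensor can replace that assumption. It can, at the price of exactly one power of the optimal length $l$. With an exact proximity sensor or camera of any positive range, and with computation neglected, the optimal worst-case travel for navigation and search among arbitrary obstacles has order $l^{n+1}$. For large $l$ we determine it, including its dependence on the robot's radius and the sensor's range, up to a factor depending only on $n$. For coverage with a proximity sensor we find a threshold: optimal competitiveness is quadratic if the range exceeds the coverage tolerance, and unbounded otherwise. All our lower bounds hold for randomized algorithms.

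## 1. Introduction

This paper concerns a robot which must pass through gaps that may fit it exactly. Following Brown Kramer and Sabalka [1], we call the robot Bob. He is a ball of radius $r>0$, starts at a point $S$ of an unknown bounded space $X\subset\mathbb R^n$, and always knows his coordinates. In [1] he learns about $X$ by touch. We give him one of two exact sensors, with a range $\delta>0$ measured from his surface:

- a *proximity sensor*, which reports every obstacle point in range; or
- a *camera*, which reports the obstacle points in range that are visible from his center. Here $\delta=\infty$ is allowed.

We consider three tasks.

- $NAV_n$: move to a target $T$ with known coordinates, or report that this is impossible.
- $SEARCH_n$: do the same when $T$ is unknown until it is sensed.
- $COVER_n$ with tolerance $\tau>0$: bring Bob's center within $r+\tau$ of every point that he can occupy, and return to $S$.

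For $n\ge3$, no function of the optimal offline length $l_{opt}$ bounds the travel needed to navigate or search by touch [1, Corollary 5.5]. The remedy in [1] is to compare Bob with a larger robot, of radius $r+\epsilon$. For a fixed clearance $\epsilon$, the optimal competitiveness of navigation and search then has degree $n$. That of coverage is linear, provided the space has no bottlenecks. Our purpose is to find out what happens if we give Bob a sensor and compare him with a robot of his own size.

In the plane, touch already gives a quadratic bound, by the CBUG algorithm of Gabriely and Rimon [5]. In higher dimensions, visual and range sensors have been used to design complete algorithms by Kutulakos, Lumelsky and Dyer [8], Choset and Burdick [3], and Kamon, Rimon and Rivlin [6]. A proximity sensor is suggested in [1, Section 7] as a way to detect bottlenecks, but is not analyzed there. We know of no earlier bound in terms of $l_{opt}$, for arbitrary obstacles in dimension $n\ge3$, that does without clearance.

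To state our results, put

$$R=\begin{cases}r+\delta&\text{for the proximity sensor,}\\ r+\min(\delta,r)&\text{for the camera,}\end{cases}\qquad \sigma=\sqrt{R^2-r^2}.$$

Throughout, $c_n$ and $C_n$ denote positive constants depending only on $n$.

**Theorem 1.1** (cf. Theorem 4.6). *Let $n\ge3$ and $l\ge C_nR$. With either sensor, every randomized algorithm for $NAV_n$ or $SEARCH_n$ has expected travel at least*
$$c_n\frac{l^{n+1}}{R\,\sigma^{n-1}}$$
*on some instance with $l_{opt}\le l$.*

**Theorem 1.2** (cf. Theorem 6.3). *With either sensor, the deterministic algorithm Sorties solves $NAV_n$ and $SEARCH_n$. If $T$ is reachable, it finds a shortest path to $T$ and travels at most*
$$C_n\frac{l_{opt}\,(l_{opt}+R)^{n}}{R\,\sigma^{n-1}}.$$
*Hence it is optimally competitive for $n\ge3$.*

In three dimensions, then, the cost has order $l_{opt}^4/(r^2\delta)$ for $\delta\le r$. A camera of unlimited range gives $l_{opt}^4/r^3$, no better than a camera of range $r$.

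**Theorem 1.3** (cf. Theorems 4.7, 4.8 and 7.1). *Let $n\ge3$, and give Bob the proximity sensor. If $\delta>\tau$, the optimal competitiveness of $COVER_n$ is quadratic in $l_{opt}$, with no restriction on bottlenecks. If $\delta\le\tau$, no algorithm has travel bounded by a function of $l_{opt}$.*

Sections 2 and 3 describe the model and the sensors. Section 4 proves the lower bounds. Section 5 presents the algorithms, and Sections 6 and 7 analyze them. Section 8 collects some observations.

## 2. Competitiveness

Write $B(x,\rho)$ for an open ball and $N_\rho(Y)$ for the open $\rho$-neighborhood of a set $Y$. A *space* is a bounded open set $X\subset\mathbb R^n$, and its complement $O$ is the set of obstacle points. A position $x$ is *free* if $B(x,r)\subset X$. The free positions form a compact set $F$. At $x$, Bob *occupies* the closed ball of radius $r$ about $x$.

All paths are rectifiable. A path $\gamma$ is a *$\rho$-path* if $N_\rho(\gamma)\subset X$. A position is *reachable* if an $r$-path joins it to $S$. When Bob tries to follow a path, he either reaches its end or is *blocked* at the end of its longest initial part in $F$.

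Let $l_{opt}$ be the length of a shortest $r$-path that accomplishes the task. Shortest paths in closed sets exist whenever paths do, by the Arzelà–Ascoli theorem. A tour for $COVER_n$ always exists, because finitely many reachable positions are $\tau$-dense among all of them.

For an algorithm $A$, let $f_A(l)$ be the supremum of its expected travel over the instances with $l_{opt}\le l$. A run that fails counts as infinitely long. As in [1, 5], a function $g$ is a *universal lower bound* if $f_A\in\Omega(g)$ for all $A$. An algorithm $A$ is *optimally competitive* if $f_A\in O(g)$ for some universal lower bound $g$.

Only travel is charged. Bob may store exact sensor readings and compute with them freely.

## 3. Modifying Bob: Sensors

At a free position $x$, the proximity sensor reports $O\cap B(x,r+\delta)$. The camera reports those points $p$ of this set for which $[x,p)\subset X$. In $SEARCH_n$, Bob learns the coordinates of $T$ at any position where an obstacle point at $T$ would be reported.

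A camera may see very little of its surroundings, but it sees what Bob needs for his next move.

**Lemma 3.1.** *Let $x$ be free, and suppose that $B(y,r)$ contains no point reported at $x$. For the camera, suppose also that $|x-y|<r$. Then $B(y,r)\cap B(x,R)\subset X$.*

*Proof.* For the proximity sensor this is immediate. For the camera, the intersection is convex and contains $x$. If it contained an obstacle point $p$, it would contain the first obstacle point of $[x,p]$, which is reported. ∎

In particular, a reading at $x$ determines which positions near $x$ are free. Being blocked therefore tells Bob nothing beyond his readings.

## 4. Universal Lower Bounds

Let $n\ge3$. The parallel corridor spaces of [1] contain many overlapping corridors, all but one of them blocked. A sensor can inspect many of those blockages at once. We will bend the corridors so that each has its door in a private region. The number of doors will then be proportional to the volume of the space, while each door still costs a trip across it.

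We allow a clearance $\epsilon\ge0$ and write, as in [1],
$$r'=r+\epsilon,\qquad \kappa=2\sqrt{2r\epsilon+\epsilon^2}.$$
Only $\epsilon=0$ is needed for the theorems of the Introduction.

### 4.1. Tracks and Doors

We call the last coordinate *height*. The first lemma is the pinching effect behind [1, Lemma 5.3].

**Lemma 4.1.** *Let $\Gamma$ be a compact set at height $0$. If $B(y,r)\subset N_{r'}(\Gamma)$, then the height of $y$ is at most $\epsilon$ in absolute value, and $d(y,\Gamma)\le\kappa/2$. In particular, the set of free positions of $N_r(\Gamma)$ is exactly $\Gamma$.*

*Proof.* Let $z$ be the height of $y$, and let $h$ be its horizontal distance from $\Gamma$. The top or bottom point of the ball gives $(|z|+r)^2+h^2\le r'^2$. Hence $|z|\le\epsilon$ and $z^2+h^2\le\kappa^2/4$. ∎

For $0<\rho\le r$, the *door* of size $\rho$ centered at $o$ is the set $\{o\pm ge_n\}$, where $g=\sqrt{r^2-\rho^2}$. Every point $y$ is within $\sqrt{|y-o|^2+g^2}$ of the door, with equality if $y$ has the same height as $o$. Making the door an obstacle therefore excludes every position in $B(o,\rho)$, and no other position at the height of $o$.

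We will twice use a standard averaging argument, familiar from the Canadian traveller problem [10, 12].

**Lemma 4.2.** *Let $X_0,\dots,X_N$ be spaces with the same start and target. Suppose that closed sets $Z_1,\dots,Z_N$, called zones, satisfy the following for $1\le k\le N$.*

1. *Until Bob first enters $Z_k$, his readings in $X_k$ and $X_0$ agree.*
2. *He cannot accomplish the task in $X_k$ without entering $Z_k$.*
3. *In $X_0$, every $r$-path from $S$ to a zone, or between two different zones, has length at least $L$.*

*Then every algorithm has expected travel at least $NL/2$ in one of $X_1,\dots,X_N$.*

*Proof.* Fix the algorithm's random choices and run it in $X_0$. If $Z_k$ is the $j$th zone entered, the run in $X_k$ has length at least $jL$. If $Z_k$ is never entered, the run in $X_k$ fails. The average over $k$ is thus at least $NL/2$. Now average over the random choices. ∎

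### 4.2. Constructing the Space

Put $\rho=\min(r,\sigma)$ and $a=3\sigma$, and let $L\ge100R$. Assume that $\kappa\le\rho$. Then
$$r'\le R,\qquad r'\le\sqrt3\,r,\qquad 2r\epsilon\le\sigma^2.$$
Let $s=2\kappa$ if $\epsilon>0$. If $\epsilon=0$, let $s=a^2/L$. In both cases $\kappa<s\le a$.

Use coordinates $(t,u,v,z)\in\mathbb R\times\mathbb R\times\mathbb R^{n-3}\times\mathbb R$. Choose as many distinct points $(u_j,v_j)$, $1\le j\le m$, of the grid $s\mathbb Z^{n-2}\cap[0,a]^{n-2}$ as possible, subject to $m\le L/(8a)-1$. Number them so that $u_1\ge\dots\ge u_m$. Since $L/(8a)>4$,
$$m\ge\min\{L/(16a),\,(a/s)^{n-2}\}.\tag{1}$$

Let $Q$ be the staircase in the $(t,u)$-plane that arrives from $t=-\infty$ along $u=-8a$, passes through
$$(-a,-8a),\quad(-a,0),\quad(a,0),\quad(a,8a),$$
and leaves toward $t=+\infty$ along $u=8a$. Put $t_j=L+8aj$ and $o_j=(t_j,u_j,v_j,0)$. The $j$th *track* is the part of $o_j+Q$ with $0\le t\le3L$, and $o_j$ is its *center*. The $m$ tracks form a *cable*. They start in one tight bundle and cross, one at a time, to another.

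Translate the cable by every vector $(0,24ai,4Rj)$, with $i\in\mathbb Z^{n-2}$ and $j\in\mathbb Z$, whose coordinates lie in $[0,L]$. Tracks of equal height form a *floor*. Number all the tracks $\Gamma_1,\dots,\Gamma_N$, and let $\Gamma$ be their union. By (1),
$$N\ge\frac{L}{4R}\Big(\frac{L}{24a}\Big)^{n-2}m\ \ge\ c_n\min\Big\{\frac{L^n}{R\sigma^{n-1}},\ \frac{L^{n-1}}{R\kappa^{n-2}}\Big\},\tag{2}$$
where the second term is infinite if $\epsilon=0$.

Add a room at each end by setting
$$X_*=N_{r'}(\Gamma)\ \cup\ \Big(\big((-L,0)\cup(3L,4L)\big)\times(-L,2L)^{n-1}\Big).$$
Let $S=(-L/2,0,\dots,0)$ and $T=(7L/2,0,\dots,0)$. Place a door of size $\rho$ at the center of every track. Obtain $X_0$ from $X_*$ by making all the doors obstacles, and $X_k$ by making all but the $k$th door obstacles.

### 4.3. Analysis of the Space

**Lemma 4.3.** *Distinct tracks are at least $s$ apart. The center of a track is at least $7a$ from every other track on its floor.*

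*Proof.* Floors are at least $4R$ apart, and cables on one floor are at least $7a$ apart. So consider tracks $i<j$ of one cable. If $v_i\ne v_j$, they are at least $s$ apart. Otherwise $o_j-o_i$ has $t$-coordinate at least $8a$ and $u$-coordinate at most $-s$. The difference of two points of $Q$ never has coordinates of strictly opposite signs, so it is at least $s$ from $o_j-o_i$. This proves the first claim.

For the second, every point of track $i$ has $|t-t_i|\le a$ or $|u-u_i|=8a$. For any $j\ne i$ it therefore has $|t-t_j|\ge7a$ or $|u-u_j|\ge7a$. ∎

The *tube* of a track is its closed $\kappa/2$-neighborhood. The tubes are disjoint, as are the $r'$-neighborhoods of different floors. By Lemma 4.1, every free position of $X_*$ with $r\le t\le3L-r$ lies in a tube. Let $Z_k$ be the part of the $k$th tube with $L\le t\le2L$.

**Lemma 4.4.** *Let $y$ be free in $X_*$, and let $p$ belong to the $k$th door. Suppose that either*

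*(i) $|y-p|<R$, or*

*(ii) $R=2r$ and $[y,p]\subset X_*$.*

*Then $y\in Z_k$.*

*Proof.* Let $o$ be the center of the door, and let $h$ be the horizontal distance from $y$ to $o$. The $t$-coordinate of $o$ lies in $[L+8a,2L-8a]$. By Lemma 4.3, it suffices to show that $h<4a$ and that $y$ is in the neighborhood of the floor of $o$.

In case (i), $y$ has $r\le t\le3L-r$, so its height is within $\epsilon$ of a floor. This is the floor of $o$, because $R+g+\epsilon<4R$. Hence $R^2>h^2+g^2-2r\epsilon$, which gives
$$h^2<\sigma^2+\rho^2+2r\epsilon\le3\sigma^2<a^2.$$

In case (ii), $r'\le\sigma=a/3$. The part of $[p,y]$ within horizontal distance $4a$ of $o$ is connected and misses the rooms. It therefore stays in the neighborhood of one floor, and by Lemma 4.3 it stays in $N_{r'}(\Gamma_k)$. It remains to exclude $h\ge4a$.

Suppose that $q\in[p,y]$ has horizontal distance exactly $4a$ from $o$. Let $(t,u,v)$ be the horizontal coordinates of $q-o$. Since $q\in N_{a/3}(\Gamma_k)$ and $|u|\le4a$, we have $|v|<a/3$ and $|t|<4a/3$. Hence $|u|>2a$. The midpoint of $[p,q]$ then has coordinates satisfying
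$$|t/2|<2a/3,\qquad a<|u/2|\le2a.$$
Such a point is more than $a/3$ from every segment of $\Gamma_k$, a contradiction. ∎

**Lemma 4.5.** *The spaces $X_k$ and zones $Z_k$ satisfy the hypotheses of Lemma 4.2 for $NAV_n$. For $k\ge1$, the space $X_k$ has an $r'$-path from $S$ to $T$ of length at most $(4\sqrt n+5)L$.*

*Proof.* By Lemma 4.4(i), $X_0$ and $X_k$ have the same free positions outside $Z_k$. Their readings at such a position can differ only if a point of the $k$th door is reported in $X_0$. Lemma 4.4(i) excludes this for the proximity sensor and for a camera with $\delta\le r$. Lemma 4.4(ii) excludes it for a camera with $\delta>r$. This proves the first hypothesis.

An $r$-path from $S$ to $T$ crosses the region $r\le t\le3L-r$ inside a single tube. When it has the same $t$-coordinate as that track's center, it is within $\kappa/2<\rho$ of the center. In $X_k$ the tube must therefore be the $k$th, which proves the second hypothesis.

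A path between two zones must leave the region $r\le t\le3L-r$, so it has length at least $2(L-r)\ge L$. Also $S$ is more than $L$ from every zone. This proves the third.

Finally, move from $S$ within the hyperplane $t=-L/2$ until in line with the start of $\Gamma_k$. Go straight to $\Gamma_k$, follow it, continue to $t=7L/2$, and go to $T$. This is an $r'$-path in $X_*$, of length at most $4\sqrt nL+4L+16a\le(4\sqrt n+5)L$. It misses the other zones, so by Lemma 4.4(i) it stays at least $R\ge r'$ from the other doors. ∎

**Theorem 4.6.** *Let $n\ge3$, let $\kappa\le\min(r,\sigma)$, and let $l\ge100(4\sqrt n+5)R$. Consider an algorithm for navigation or search, with either sensor, that reaches $T$ whenever an $r'$-path to $T$ exists. On some instance with an $r'$-path of length at most $l$, its expected travel is at least*
$$c_n\min\Big\{\frac{l^{n+1}}{R\,\sigma^{n-1}},\ \frac{l^{n}}{R\,\kappa^{n-2}}\Big\}.$$

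*Proof.* Take $L=l/(4\sqrt n+5)$, and combine (2) with Lemmas 4.2 and 4.5. Search gives Bob less information than navigation, so the bound applies to both. ∎

The case $\epsilon=0$ is Theorem 1.1.

### 4.4. Two Spaces for COVER

Here Bob has the proximity sensor. We write $(t,u)$ for the point $(t,u,0,\dots,0)$. By Lemma 4.1, any compact drawing in this plane is the set of free positions of its own $r$-neighborhood.

In our first space, a short covering tour lies behind the one open door.

**Theorem 4.7.** *Let $n\ge3$, $\delta>\tau$ and $l\ge64R$. Every algorithm for $COVER_n$ has expected travel at least $2^{-13}l^2/R$ on some instance with $l_{opt}\le l$.*

*Proof.* Put $m=\lfloor l/(64R)\rfloor$, $L=4Rm$ and $\beta=\min(r,\tau)/2$. For $1\le j\le m$, let $t_j=L+4Rj$ and $u_j=\beta(1-j/m)$. Let $\Gamma$ consist of

- the *spine* $\{0\}\times[0,\beta]$, containing $S=(0,0)$;
- the disjoint polygonal *tracks* through $(0,u_j)$, $(t_j,u_j)$, $(t_j,4R)$;
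- the *gallery* $[t_1,t_m+\beta]\times\{4R\}$;
- the *spurs* $\{t_j+\beta\}\times[\beta,4R]$, which meet no track.

Place a door of size $\beta/2$ at each point $(t_j,2R)$. It cuts track $j$ and nothing else. Obtain $X_0$ from $N_r(\Gamma)$ by making all the doors obstacles, and $X_k$ by making all but the $k$th door obstacles.

In $X_k$, the spine, track $k$, gallery, spurs and segment $[0,2L]\times\{0\}$ form a connected set of free positions. It has length at most $8L$ and comes within $\beta$ of every point of $\Gamma$. Traversing it twice gives $l_{opt}\le16L\le l$.

Let $Z_k=\{t_k\}\times[R,2R]$. Among the positions reachable in $X_0$, only those in $Z_k$ are within $R$ of the $k$th door. To cover $(t_1,4R)$ in $X_k$, Bob must reach $u>3R$, so he must enter $Z_k$. Every path in $X_0$ from $S$ to a zone, or between zones, runs the length of the horizontal part of a track, which is at least $L$. Lemma 4.2 gives the bound $mL/2=L^2/(8R)$, and $L\ge l/32$. ∎

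In our second space, one tooth of a comb covers everything, but the other teeth say little about which one it is.

**Theorem 4.8.** *Let $n\ge3$ and $\delta\le\tau$. Every algorithm for $COVER_n$ has unbounded expected travel on the instances with $l_{opt}\le9(r+\tau)$.*

*Proof.* A longer range only helps Bob, so assume $\delta=\tau$ and $R=r+\tau$. Fix an integer $M\ge1$, and choose $q\ge2$ with $q^M\le2^{q-1}$. Put
$$w=\tau/2,\qquad\mu=\sqrt{r/R},\qquad\alpha=(1-\mu)/8.$$
Let $D\subset(0,w]$ consist of the $2^q$ numbers $w(1-\sum_{i=1}^q d_i\alpha^i)$ with digits $d_i\in\{0,1\}$. If two of them first differ in digit $i$, their distance lies between $\alpha^iw/2$ and $2\alpha^iw$.

Let $S=(0,-4R)$, and let $\Gamma$ consist of

- a *comb*, with spine $[0,w]\times\{-4R\}$ and teeth $J_b=\{b\}\times[-4R,0]$ for $b\in D$;
- a *detour*, which is a simple polygonal arc of length greater than $MR$ from $S$ to $(0,-3R)$, lying otherwise in $(-w,0)\times(-4R,-3R)$;
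- the polygonal path through $(0,-3R)$, $(0,w)$, $(w,w)$.

For $I\subset D$, put $U(I)=N_r(I\times[w,\tau])$ and $V(I)=N_R(\bigcup_{b\in I}J_b)$. Given $c\in D$, let $I_k$ be the set of elements of $D$ that share the first $k$ digits of $c$. Define
$$X_c=N_r(\Gamma)\cup U(\{c\})\cup\bigcup_{k=1}^q\big(U(I_k)\cap V(D\setminus I_k)\big).\tag{3}$$

We first claim that every point of $X_c$ is within $R$ of $J_c$. This holds for the first two terms, since $\Gamma$ and $\{c\}\times[w,\tau]$ are within $\tau$ of $J_c$. So let $p\in U(\{c'\})\cap V(\{b\})$, with $c'\in I_k$ and $b\notin I_k$. The digits give $|c-c'|\le4\alpha|b-c'|$.

Let $t$ be the first coordinate of $p$, and let $e$ be its distance from the planar strip $\mathbb R\times[-4R,0]$. Then $d(p,J_{b'})^2=(t-b')^2+e^2$ for every $b'\in D$. Since $p\in U(\{c'\})$, we have $e\le\tau+\sqrt{r^2-(t-c')^2}$. Squaring, and using $\sqrt{r^2-x^2}\le r-x^2/(2r)$, gives
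$$e^2\le R^2-\frac Rr(t-c')^2.$$
With $\lambda=\sqrt{R^2-e^2}$, this says $|t-c'|\le\mu\lambda$. Also $|t-b|\le\lambda$, so $|b-c'|\le2\lambda$. Therefore $|t-c|\le\mu\lambda+8\alpha\lambda=\lambda$, which proves the claim. It follows that $l_{opt}\le2(w+4R)\le9R$.

Now consider Bob's first $MR$ units of travel. By Lemma 4.1, all free positions lie in $\Gamma\cup(D\times[w,\tau])$, so during this time he stays on the comb and the detour. The position $(c,\tau)$ is reachable, so he must cover $(c,R)$. The only point of the comb or detour that does so is the tip of $J_c$.

Say that Bob *guesses* $b$ when he first reaches $(b,-2R)$. He has time for at most $M$ guesses. The spaces (3) differ only where $u>-R$, so readings taken at $u\le-2R$ do not depend on $c$.

Suppose that $b$ first differs from $c$ in digit $k$. Inside $V(\{b\})$, the $k$th term of the indexed union in (3) contains all later terms and $U(\{c\})$. The readings on $J_b$ therefore depend only on $I_1,\dots,I_k$, which are determined by $b$ and $k$. Thus a wrong guess has at most $q$ possible outcomes.

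For fixed random choices, Bob consequently guesses $c$ in time for at most $1+q+\dots+q^{M-1}\le2^{q-1}$ values of $c$. Averaging gives a $c$ for which his expected travel is at least $MR/2$. Since $M$ was arbitrary, the theorem follows. ∎

## 5. The Algorithms

Our algorithms plan as though everything not yet sensed were free. This idea is well established: see Stentz [11] and Koenig and Smirnov [7]. We always replan from $S$, as in the lazy shortest path algorithms for graphs studied by Dellin and Srinivasa [4]. On a finite graph, each failed plan eliminates an edge. Our task will be to bound the number of failures in a continuous space, where no grid is fine enough to contain the paths we need.

### 5.1. Sorties

Bob keeps a finite set $\Sigma$ of *stops*, initially $\{S\}$. Let $K$ be the set of obstacle points reported at the stops, and put
$$F_K=\{y: B(y,r)\cap K=\emptyset\}.$$
This is a closed set containing $F$. The following procedure takes a closed goal set $G$.

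> **Sortie($G$)**
> - Find a shortest path in $F_K$ from $S$ to $G$. If there is none, halt: the target is unreachable.
> - Follow the path until it ends or Bob is blocked.
> - Add the current position to $\Sigma$, and its reading to $K$.
> - If Bob is at $T$, halt. Otherwise retrace the path to $S$.

For $\eta>0$, let $G_\eta=\{y:d(y,\Sigma)\ge\eta\}$. Our algorithm for navigation and search is as follows.

> **Sorties**
> - While $T$ is unknown, execute Sortie($G_{R/2}$).
> - Execute Sortie($\{T\}$) repeatedly.

### 5.2. The CSorties Algorithm

Call the map *complete* if $B(y,r)\subset N_R(\Sigma)$ for every $y$ that can be joined to $S$ in $F_K$. With the proximity sensor, all such $y$ are then free. They are therefore exactly the reachable positions, and Bob knows enough to compute an optimal tour.

> **CSorties**
> - Set $\eta=(\delta-\tau)/2$.
> - While the map is not complete, execute Sortie($G_\eta$).
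> - Compute an optimal covering tour and follow it.

## 6. Analysis of Sorties

We first show that a blocked sortie always ends at a new contact.

**Lemma 6.1.** *Suppose that a sortie is blocked at $x$. There is a point $p\in O$ with $|p-x|=r$ such that, for every earlier stop $x'$, either $|p-x'|\ge R$, or the sensor is the camera and $|x-x'|\ge r$.*

*Proof.* The planned path contains positions $y_k\to x$ that lie in $F_K$ but are not free. Choose $p_k\in O\cap B(y_k,r)$, and pass to a subsequence with $p_k\to p\in O$. Then $|p-x|\le r$, and equality holds because $x$ is free.

Let $x'$ be an earlier stop, with $|x-x'|<r$ in the case of the camera. For large $k$, Lemma 3.1 applies to $x'$ and $y_k$, and shows that $|p_k-x'|\ge R$. Now let $k\to\infty$. ∎

Different blocked sorties may end at nearby positions, or touch nearby obstacle points. However, the middle portions of their contact radii are always well separated. The proof uses the monotonicity calculation familiar from Minty [9] and from the study of transport rays [2].

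**Lemma 6.2.** *If all stops lie in a bounded set $Y$, the number of blocked sorties is at most*
$$C_n\frac{\operatorname{vol}N_{2R}(Y)}{R\,\sigma^{n-1}}.$$

*Proof.* Let $x_i$ and $p_i$ be given by Lemma 6.1 for the $i$th blocked sortie. Consider the segment
$$z_i(\theta)=(1-\theta)x_i+\theta p_i,\qquad\tfrac14\le\theta\le\tfrac34.$$
Fix $j<i$. Since $x_i$ and $x_j$ are free,
$$2\langle x_i-x_j,\ p_i-p_j\rangle=|x_i-p_j|^2+|x_j-p_i|^2-2r^2\ge0.\tag{4}$$
Expanding the square gives
$$|z_i(\theta)-z_j(\theta)|^2\ge(1-\theta)^2|x_i-x_j|^2+2\theta(1-\theta)\langle x_i-x_j,\ p_i-p_j\rangle.$$
If $|p_i-x_j|\ge R$, then (4) is at least $\sigma^2$, and the second term is at least $3\sigma^2/16$. Otherwise the sensor is the camera and $|x_i-x_j|\ge r$. Then $\sigma^2\le3r^2$, and the first term is at least $\sigma^2/48$. In both cases
$$|z_i(\theta)-z_j(\theta)|\ge\sigma/8.$$

Next we compare different parameters. The distance from $z_i(\theta)$ to $O$ is exactly $(1-\theta)r$, and distance to $O$ is $1$-Lipschitz. Hence $r|\theta-\theta'|\le|z_i(\theta)-z_j(\theta')|$, and so
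$$\sigma/8\le|z_i(\theta)-z_j(\theta')|+r|\theta-\theta'|\le2\,|z_i(\theta)-z_j(\theta')|.$$

The $\sigma/32$-neighborhoods of the segments are therefore disjoint. They lie in $N_{2R}(Y)$. Each segment has length $r/2$, so each neighborhood has volume at least $c_n(r+\sigma)\sigma^{n-1}\ge c_nR\sigma^{n-1}$. Comparing volumes proves the lemma. ∎

**Theorem 6.3.** *With either sensor, Sorties halts on every instance of $NAV_n$ or $SEARCH_n$, and it reaches $T$ if $T$ is reachable. In that case its last sortie is a shortest $r$-path from $S$ to $T$, and its total travel is at most*
$$C_n\frac{l_{opt}(l_{opt}+R)^n}{R\,\sigma^{n-1}}.$$

*Proof.* Every goal set contains $T$. Indeed, a target at distance less than $R/2$ from a stop is recognized there. For the camera this holds because $R/2\le r$.

Suppose that all stops lie in $Y$. The unblocked sorties toward $G_{R/2}$ end at points that are pairwise at least $R/2$ apart, so there are at most $C_n\operatorname{vol}N_{2R}(Y)/R^n$ of them. At most one sortie toward $\{T\}$ is unblocked. Since $\sigma\le R$, the bound of Lemma 6.2 therefore holds, with a larger constant, for the total number of sorties.

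Taking $Y=X$ shows that the algorithm halts. If $T$ is reachable, an optimal path lies in $F_K$ and ends in the goal set at every stage. Thus the algorithm never declares $T$ unreachable, and every planned path has length at most $l_{opt}$. In particular, the path by which Bob reaches $T$ is a shortest one.

We may now take $Y$ to be the closed ball of radius $l_{opt}$ about $S$. Each sortie costs at most $2l_{opt}$, which gives the stated bound. ∎

## 7. Analysis of CSorties

**Theorem 7.1.** *With a proximity sensor of range $\delta>\tau$, CSorties solves $COVER_n$ in every space, and travels at most*
$$l_{opt}+C_n\frac{R^{n-1}}{(\delta-\tau)^n}\,l_{opt}(l_{opt}+R).$$

*Proof.* Let $\gamma$ be an optimal tour. We claim that $\gamma$ meets $G_\eta$ as long as the map is incomplete.

Suppose instead that $\gamma\subset N_\eta(\Sigma)$. Every point that Bob can occupy is within $r+\tau$ of $\gamma$, and $r+\tau+2\eta=R$. Hence
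$$B(x,r+\eta)\subset N_R(\Sigma)\quad\text{for every reachable }x.\tag{5}$$
All obstacle points in $N_R(\Sigma)$ belong to $K$. So every point of $F_K$ at distance less than $\eta$ from a reachable position is free. It follows that a path from $S$ in $F_K$ can never be blocked. All its points are reachable, and (5) shows that the map is complete. This proves the claim.

Every sortie therefore finds a path, of length at most $l_{opt}/2$, and costs at most $l_{opt}$.

All stops are reachable, so they lie in $Y=N_R(\gamma)$. Covering $\gamma$ by $1+\lfloor l_{opt}/R\rfloor$ closed balls of radius $R$ shows that
$$\operatorname{vol}N_{2R}(Y)\le C_nR^{n-1}(l_{opt}+R).$$
The unblocked sorties end at points that are pairwise at least $\eta$ apart. Lemma 6.2 counts the blocked ones. Since $\eta\le\sigma\le R$, there are at most $C_nR^{n-1}(l_{opt}+R)/\eta^n$ sorties altogether. The final tour adds $l_{opt}$. ∎

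Together with Theorems 4.7 and 4.8, this proves Theorem 1.3.

## 8. Observations

### 8.1. Small Clearances

Sorties also solves the modified navigation and search problems of [1], since every $r'$-path is an $r$-path. In the range of Theorem 4.6, it remains optimal for them whenever $\kappa^{n-2}\le\sigma^{n-1}/l$. For an unlimited camera in three dimensions, a guaranteed clearance of order $r^3/l^2$ thus saves at most a constant factor.

For fixed small $\epsilon$ and large $l$, the second term of Theorem 4.6 applies. It shows that the lower bound of order $l^n/(r'\kappa^{n-2})$, proved in [1] for touch, persists under unlimited vision.

### 8.2. Polyhedral Walls

Theorem 1.1 does not depend on curved walls. Take $\epsilon>0$ small enough that the first term of (2) is the minimum. Replace $N_{r'}(\Gamma)$ by a polyhedral open set that lies inside it and contains $N_{r+\epsilon/2}(\Gamma)$. This only removes free positions and lines of sight, and it preserves the short $r$-path. The proof therefore still applies.

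### 8.3. The Plane

Our upper bounds hold for $n=2$, where Theorem 6.3 is cubic and is weaker than the quadratic bound of [5]. Our lower bounds need a third coordinate, through Lemma 4.1, to keep arbitrarily close tracks apart.

### 8.4. Remaining Questions for COVER

Theorems 4.7 and 7.1 agree in their dependence on $l_{opt}$, but we have not determined the best coefficient as $\delta$ decreases to $\tau$. The proof of Theorem 7.1 also uses the proximity sensor's ability to sense through obstacles, so it does not settle coverage with a camera when $\delta>\tau$.

## References

[1] J. Brown Kramer and L. Sabalka. Multidimensional online robot motion. arXiv:0903.4696, 2009. Journal version: Multidimensional online motion planning for a spherical robot, *Internat. J. Comput. Geom. Appl.* 20, 2010. We use the arXiv numbering.

[2] L. Caffarelli, M. Feldman and R. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* 15:1–26, 2002.

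[3] H. Choset and J. Burdick. Sensor-based exploration: the hierarchical generalized Voronoi graph. *Internat. J. Robotics Research* 19(2):96–125, 2000.

[4] C. Dellin and S. Srinivasa. A unifying formalism for shortest path problems with expensive edge evaluations via lazy best-first search over paths with edge selectors. *Proc. ICAPS*, 2016. arXiv:1603.03490.

[5] Y. Gabriely and E. Rimon. CBUG: a quadratically competitive mobile robot navigation algorithm. *IEEE Trans. Robotics* 24(6), 2008.

[6] I. Kamon, E. Rimon and E. Rivlin. Range-sensor-based navigation in three-dimensional polyhedral environments. *Internat. J. Robotics Research* 20(1):6–25, 2001.

[7] S. Koenig and Y. Smirnov. Sensor-based planning with the freespace assumption. *Proc. ICRA*, 1997.

[8] K. Kutulakos, V. Lumelsky and C. Dyer. Vision-guided exploration: a step toward general motion planning in three dimensions. *Proc. ICRA*, 1993.

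[9] G. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29:341–346, 1962.

[10] C. Papadimitriou and M. Yannakakis. Shortest paths without a map. *Theoret. Comput. Sci.* 84:127–150, 1991.

[11] A. Stentz. Optimal and efficient path planning for partially-known environments. *Proc. ICRA*, 1994.

[12] S. Westphal. A note on the $k$-Canadian traveller problem. *Inform. Process. Lett.* 106:87–89, 2008.
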